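# On Enumerating the Definable Sets of Pattern Multistructures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generic algorithms of Formal Concept Analysis list the extents of a pattern structure by taking meets of descriptions. Belfodil, Kuznetsov and Kaytoue asked for such an algorithm for *pattern setups*, where two descriptions may have several maximal common generalizations. We answer this question for all setups in which these generalizations are finitely many, can be computed, and lie above every common generalization. Let $n$ be the number of objects, $N$ the number of extents, and $w$ a bound on the number of maximal common generalizations of a pair. We prove that every support-closed pattern of positive support is obtained by generalizing at most $\log_2 N$ objects, one after another. We then determine the maximum number of these patterns in terms of $n$, $w$ and the Littlestone dimension of the extents. The extents can thus be listed with $(2nw)^{O(\log N)}$ operations, storing only $O(w\log N)$ descriptions. When a second pairwise parameter $W\ge w$ is bounded, there are at most $N^{\log_2(W+1)}$ such patterns and the enumeration is output-polynomial. Both counting bounds are matched by lower bounds on deterministic generic algorithms. For motifs with wildcards in strings of total length $s$, we obtain time $s^{O(\log N)}$, and this order of exponent is optimal under the Exponential Time Hypothesis.

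## 1. Introduction

Formal Concept Analysis (FCA, Ganter and Wille 1999) separates the enumeration of patterns from the language in which they are written. If the descriptions form a meet-semilattice, as is usual for *pattern structures* (Ganter and Kuznetsov 2001), every extent has one closed description. The classical algorithms (Norris 1978; Ganter 1984; Kuznetsov 1993) then list the extents in output-polynomial time, using only meets and order tests. Many languages, however, are merely partially ordered. They give *pattern setups* (Lumpe and Schmidt 2015) and, under a mild condition, the *pattern multistructures* of Belfodil, Kuznetsov, and Kaytoue (2019).

Consider three objects described by the strings $abc$, $cab$ and $adc$. Let the descriptions be motifs that may occur at any position, where "?" matches any letter. The motifs $abc$ and $cab$ have two maximal common generalizations, $ab$ and $c$. Table 1 gives the nonempty *definable sets* (i.e. extents) and the *support-closed* motifs, which cannot be made more specific without losing an object. One definable set has two of them.

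| Definable set | $\{g_1\}$ | $\{g_2\}$ | $\{g_3\}$ | $\{g_1,g_2\}$ | $\{g_1,g_3\}$ | $\{g_1,g_2,g_3\}$ |
|---|---|---|---|---|---|---|
| Support-closed motifs | $abc$ | $cab$ | $adc$ | $ab$ | $a?c$ | $a$, $c$ |

*Table 1. A pattern setup that is not a pattern structure.*

Belfodil, Kuznetsov, and Kaytoue (2019) close their paper with the problem of listing the definable sets of an arbitrary pattern setup, each exactly once. They point out a defect in each of the two known approaches. Completing the setup to a pattern structure can create exponentially many new extents. Mining support-closed patterns, as in Yan, Han, and Afshar (2003), can visit one extent many times.

The question is therefore how large this redundancy can be. If two descriptions have at most $w$ maximal common generalizations, the obvious bound for $n$ objects is $w^{n-1}$. We show that exponential growth in $n$ forces a large number of distinct definable sets, whatever the language.

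Earlier positive results beyond lattices rely on a closure operator. Boley et al. (2010) and Soldano (2021) study languages in which support-closed patterns are the fixpoints of such an operator. Arimura and Uno (2007) obtain one for wildcard motifs by comparing *lists of occurrences*, which distinguish far more motifs than sets of covered objects do. Hardness results, such as that of Buzzega et al. (2025) for maximal common subsequences, measure the output by the number of patterns. To our knowledge, no general bound relating support-closed patterns to the number of definable sets was available.

**Outlines and Contributions.** Section 2 fixes the notation and a standing assumption, which holds in every meet-multisemilattice. The results are the following.

1. In Section 3, we prove that every support-closed pattern of positive support is an iterated multi-infimum of at most $\log_2 N$ objects. No bound on $w$ is needed.
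2. In Section 4, we derive two bounds on the number of such patterns, both attained. The first extends the Sauer–Shelah lemma to multistructures. The second is polynomial in $N$ when the *closure width* is bounded.
3. In Section 5, we give generic algorithms listing the definable sets when $w$ is finite, together with a matching lower bound.
4. In Section 6, we obtain output-polynomial algorithms for itemset sequences of bounded length, bags of bounded size, and patterns taken up to a fixed finite group. For wildcard motifs, we obtain a quasi-polynomial bound that is conditionally optimal.

## 2. On Pattern Setups and Multi-Meets

### 2.1. Basic Definitions

All logarithms are to base $2$.

**Definition 2.1.** A **pattern setup** is a triple $\mathbb P=(\mathcal G,(\mathcal D,\sqsubseteq),\delta)$, where $\mathcal G$ is a set of objects, $(\mathcal D,\sqsubseteq)$ is a poset of descriptions and $\delta:\mathcal G\to\mathcal D$. We read $c\sqsubseteq d$ as "$c$ is more general than $d$". The **extent** of $d$ is
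$$ext(d)=\{g\in\mathcal G\mid d\sqsubseteq\delta(g)\}.$$
Extents are also called **definable sets**. A description $d$ is **support-closed** if $d\sqsubset c$ implies $ext(c)\neq ext(d)$.

The mapping $ext$ is order-reversing. Throughout, $\mathcal G$ is finite and $n=|\mathcal G|\ge1$. We discard the descriptions that cover no object and add a new greatest element $\top$, with $ext(\top)=\emptyset$. The resulting poset is denoted by $\mathcal D^\top$, and principal ideals ${\downarrow}d$ are taken in it. We put
$$\mathcal E=\{ext(d)\mid d\in\mathcal D^\top\},\qquad N=|\mathcal E|,$$
and write $\mathcal D^*$ for the set of support-closed patterns with nonempty extent. The task is to list the $N-1$ nonempty definable sets. We always assume the following.

> **(M)** For all $y\in\mathcal D^\top$ and $A\subseteq\mathcal G$, every element of $\{d\sqsubseteq y\mid A\subseteq ext(d)\}$ lies below a maximal element of this set.

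*Note 1.* For $y=\top$, condition (M) says that we have a pattern multistructure. It holds when $\mathcal D$ is a *meet-multisemilattice*, i.e. when every lower bound of a nonempty finite set lies below a maximal lower bound (a *multi-infimum*). In particular, it holds for finite sequences and finite graphs, which have finitely many generalizations. By induction on $|A|$, it also holds whenever each set ${\downarrow}d\cap{\downarrow}\delta(g)$ is a finite union of principal ideals.

**Definition 2.2.** The **multi-meet** of $d\in\mathcal D^\top$ with an object $g$ is the set
$$d\sqcap g=\max\big({\downarrow}d\cap{\downarrow}\delta(g)\big).$$
The **width** $w$ of $\mathbb P$ is the supremum of the numbers $|d\sqcap g|$.

Thus $\top\sqcap g=\{\delta(g)\}$, and $w=1$ when $\mathcal D$ is a meet-semilattice. By (M), if $x\sqsubseteq d$ and $g\in ext(x)$, then $x$ lies below some element of $d\sqcap g$.

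### 2.2. On the Dimension of a Family of Sets

For a family $\mathcal F$ of subsets of $\mathcal G$, let $\mathcal F_g$ consist of the members containing $g$, and $\mathcal F_{\neg g}$ of the others.

**Definition 2.3** (Littlestone 1988). Consider a complete binary tree whose internal nodes are labeled by objects, the two edges leaving each node being marked "in" and "out". The tree is *realized* by $\mathcal F$ if, for each path from the root to a leaf, some member of $\mathcal F$ agrees with all marks on the path. The **Littlestone dimension** $\dim\mathcal F$ is the largest depth of a realized tree, with $\dim\emptyset=-1$. The **dimension** of $\mathbb P$ is $\dim\mathcal E$.

*Note 2.* The dimension does not increase when we pass to a subfamily, or intersect all members with a fixed set. Distinct leaves need distinct members, so $\dim\mathcal E\le\log N$. Joining two trees under a root labeled $g$ gives, for nonempty $\mathcal F$,
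$$1+\min(\dim\mathcal F_g,\ \dim\mathcal F_{\neg g})\le\dim\mathcal F.\tag{1}$$

## 3. From Generators to Derivations

In a pattern structure, a closed pattern is the meet of at most $\log N$ objects, because the subsets of a minimal generator have distinct closures (see Albano and Chornomaz 2017). The direct analogue for pattern setups is false.

**Example 3.1.** We add a bottom element to an example of Belfodil, Kuznetsov, and Kaytoue (2019). Let $n\ge3$ and $[n]=\{1,\dots,n\}$. Let $\mathcal D$ consist of $\emptyset$, the sets $\{i\}$ and the sets $[n]\setminus\{i\}$, ordered by inclusion, and put $\delta(g_i)=[n]\setminus\{i\}$. Then $N=2n+2$. The pattern $\emptyset$ is a maximal common description of $\mathcal G$, but of no proper subset, since $\{i\}$ covers all objects except $g_i$.

Three objects are nevertheless enough to reach it: $\{3\}\in\delta(g_1)\sqcap g_2$ and $\emptyset\in\{3\}\sqcap g_3$.

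This suggests allowing a choice of multi-infimum after each object.

**Definition 3.2.** A **derivation** of length $r$ from $y$ to $x$ is a sequence $y=d_0,d_1,\dots,d_r=x$, together with objects $g_1,\dots,g_r$, such that $d_i\in d_{i-1}\sqcap g_i$. The least such length is $dist(y,x)$, which is $\infty$ if there is no derivation. The **depth** of $x$ is $dist(\top,x)$.

### 3.1. On Relatively Closed Patterns

Our inductions need a relative form of support-closedness. We call $ext(d)\cap H$ the *trace* of $d$ on $H\subseteq\mathcal G$.

**Definition 3.3.** An element $x\sqsubseteq y$ is **$(y,H)$-closed** if no $z$ with $x\sqsubset z\sqsubseteq y$ has the same trace on $H$ as $x$.

The $(\top,\mathcal G)$-closed elements are those of $\mathcal D^*\cup\{\top\}$. A $(y,H)$-closed element remains closed when $H$ is enlarged.

**Lemma 3.4.** *Every $x\sqsubseteq y$ lies below a $(y,H)$-closed element with the same trace on $H$.*

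*Proof.* Apply (M) with $A=ext(x)\cap H$, and take a maximal element above $x$. Its trace contains $A$ by construction and is contained in $A$ because $ext$ is order-reversing. It is $(y,H)$-closed by maximality. ∎

**Lemma 3.5.** *Let $x\neq y$ be $(y,H)$-closed. Among the elements $z$ with $x\sqsubset z\sqsubseteq y$, take one whose trace on $H$ has the largest size. Then the set $(ext(x)\setminus ext(z))\cap H$ is nonempty, and $x\in z\sqcap g$ for each $g$ in it.*

*Proof.* The set is nonempty because $x$ is closed. For $g$ in it, choose $c\in z\sqcap g$ with $x\sqsubseteq c$. Then $c\sqsubseteq y$, and the trace of $c$ contains both $g$ and the trace of $z$. The choice of $z$ forces $c=x$. ∎

By Lemma 3.4, the element $z$ in Lemma 3.5 can be chosen $(y,H)$-closed.

**Lemma 3.6.** *Let $g\in H$ and $H'=H\setminus\{g\}$. If $x$ is $(y,H)$-closed but not $(y,H')$-closed, then $x\in z\sqcap g$ for some $(y,H')$-closed $z$ with $g\notin ext(z)$.*

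*Proof.* Lemma 3.4 gives a $(y,H')$-closed $z\sqsupseteq x$ with the same trace on $H'$, and necessarily $z\ne x$. Since $x$ is $(y,H)$-closed, the traces of $x$ and $z$ on $H$ differ, and they differ exactly in $g$. Hence the trace of $z$ is as large as possible, and Lemma 3.5 applies. ∎

### 3.2. Linking Depth to the Number of Definable Sets

The key observation is that the object supplied by Lemma 3.5 can be used either in the *last* step of a derivation or in the *first* one. The two choices leave subproblems with disjoint families of extents.

**Theorem 3.7.** *In a pattern setup satisfying (M), every $x\in\mathcal D^*$ has depth at most $\dim\mathcal E\le\log N$. More precisely, if $x$ is $(y,\mathcal G)$-closed, then*
$$dist(y,x)\le\dim\mathcal E[x,y],\qquad\text{where }\ \mathcal E[x,y]=\{ext(d)\mid x\sqsubseteq d\sqsubseteq y\}.$$

*Proof.* We use induction on $|ext(x)\setminus ext(y)|$. If this number is zero, then $x=y$ and there is nothing to prove. Otherwise put $\mathcal F=\mathcal E[x,y]$. Lemma 3.5 gives a $(y,\mathcal G)$-closed $z\sqsupset x$ and an object $g\in ext(x)\setminus ext(z)$ with $x\in z\sqcap g$. Since $z\sqsubseteq y$, we also have $g\notin ext(y)$.

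- **Using $g$ last.** No element above $z$ covers $g$, so $\mathcal E[z,y]\subseteq\mathcal F_{\neg g}$. The induction hypothesis applies to $z$ and $y$, and gives
$$dist(y,x)\le dist(y,z)+1\le\dim\mathcal F_{\neg g}+1.$$

- **Using $g$ first.** Choose $y'\in y\sqcap g$ with $x\sqsubseteq y'$. Every element below $y'$ covers $g$, so $\mathcal E[x,y']\subseteq\mathcal F_g$. Moreover, $x$ is $(y',\mathcal G)$-closed and $ext(y')\supsetneq ext(y)$. The induction hypothesis gives
$$dist(y,x)\le1+dist(y',x)\le1+\dim\mathcal F_g.$$

Taking the smaller bound and applying (1), we obtain $dist(y,x)\le\dim\mathcal F$. ∎

*Note 3.* The width plays no role here. For instance, suppose the subgraph patterns of a graph database define $N$ sets of objects. Then every closed subgraph is obtained from at most $\log N$ database graphs by repeatedly taking a maximal common subgraph of two graphs.

An algorithm does not know $N$ in advance. The next proposition will tell it when to stop.

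**Proposition 3.8.** *If some pattern of $\mathcal D^*$ has depth at least $r\ge1$, then the elements of depth at most $r$, including $\top$, have at least $2^r$ distinct extents.*

*Proof.* Among such patterns, choose $x$ with the smallest extent. All $(\top,\mathcal G)$-closed elements with a smaller extent have depth less than $r$. By Lemma 3.5, $x$ is one step away from such an element, so its depth is exactly $r$. By Lemma 3.4, every member of $\mathcal E[x,\top]$ is then the extent of an element of depth at most $r$. Theorem 3.7 gives $|\mathcal E[x,\top]|\ge2^r$. ∎

## 4. Counting Support-Closed Patterns

### 4.1. A Sauer–Shelah Lemma for Pattern Multistructures

Define
$$\Phi_w(n,k)=\sum_{i=1}^{k}\binom ni w^{i-1}.$$
For $n,k\ge1$, Pascal's rule gives
$$\Phi_w(n,k)=\Phi_w(n-1,k)+1+w\,\Phi_w(n-1,k-1).\tag{2}$$

**Theorem 4.1.** *A pattern setup satisfying (M), with $n$ objects, width at most $w<\infty$ and dimension at most $k$, has*
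$$|\mathcal D^*|\le\Phi_w(n,k).$$
*In particular, $|\mathcal D^*|\le(2nw)^{\log N}$.*

*Proof.* We prove a relative statement. Let $y\in\mathcal D^\top$. Put $a=1$ if $y=\top$ and $a=w$ otherwise, so that $|y\sqcap g|\le a$ for all $g$. Let $H$ be a set of $h$ objects and $K$ an upset of ${\downarrow}y$. Let $\mathcal F$ be the family of traces on $H$ of the elements of $K$.

> **Claim.** If $k\ge 0$ and $\dim\mathcal F\le k$, then $K\setminus\{y\}$ contains at most $a\,\Phi_w(h,k)$ elements that are $(y,H)$-closed.

We use induction on $h$. For $h=0$, only $y$ is closed. Otherwise fix $g\in H$ and put $H'=H\setminus\{g\}$. By induction, at most $a\,\Phi_w(h-1,k)$ of the elements to be counted are already $(y,H')$-closed. Call the others *new*, and suppose there is one.

By Lemma 3.6, both $\mathcal F_g$ and $\mathcal F_{\neg g}$ are nonempty. By (1), we have $k\ge1$, and one of these families has dimension at most $k-1$. Write $\Phi'=\Phi_w(h-1,k-1)$.

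- **Case $\dim\mathcal F_{\neg g}\le k-1$.** By Lemma 3.6, each new element belongs to $z\sqcap g$ for some $(y,H')$-closed $z$ in the upset $\{d\in K\mid g\notin ext(d)\}$. The choice $z=y$ gives at most $a$ elements. By induction there are at most $a\Phi'$ other choices, each giving at most $w$ elements.

- **Case $\dim\mathcal F_g\le k-1$.** Each new element covers $g$, so it lies below one of the at most $a$ elements $y'\in y\sqcap g$. All elements of ${\downarrow}y'$ cover $g$, so the new element is $(y',H')$-closed. The traces on $H$ of the upset $K\cap{\downarrow}y'$ of ${\downarrow}y'$ belong to $\mathcal F_g$. By induction, this upset contains at most $1+w\Phi'$ elements that are $(y',H')$-closed, counting $y'$.

In both cases there are at most $a(1+w\Phi')$ new elements, and (2) proves the claim.

Taking $y=\top$, $H=\mathcal G$ and $K=\mathcal D^\top$ gives the first bound. The second follows from $\dim\mathcal E\le\log N$ and $\Phi_w(n,k)\le k(nw)^k\le(2nw)^k$. ∎

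*Note 4.* For meet-semilattices we have $|\mathcal D^*|=N-1$. Theorem 4.1 then becomes the bound of Sauer (1972) and Shelah (1972), in its version for the Littlestone dimension (see Bhaskar 2017). Splitting on one object is their method. What permits it for patterns, rather than extents, is again that $g$ can be used first or last.

### 4.2. On Closure Width

The bound $(2nw)^{\log N}$ is not polynomial, even for fixed $w$. A polynomial bound follows from a parameter that also accounts for the overlaps between multi-infima. Recall that a closure operator is a monotone, extensive and idempotent mapping.

**Definition 4.2.** The **closure width** $W$ of $\mathbb P$ is the least number such that each poset ${\downarrow}d\cap{\downarrow}\delta(g)$ has a closure operator with at most $W$ fixpoints.

*Note 5.* Maximal elements are always fixpoints, so $w\le W$. Equality holds if distinct members of a multi-meet never have a common lower bound: send each element to the unique member above it. In particular, $W=1$ for meet-semilattices.

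**Lemma 4.3.** *Let $W\ge1$ and $p=\log(W+1)$. If a family $\Delta$ of subsets of $\mathcal G$ is closed under taking subsets, then $\sum_{S\in\Delta}W^{|S|}\le|\Delta|^p$.*

*Proof.* We use induction on the number of objects, the case of no object being immediate. Fix $g$, and put $a=|\Delta_{\neg g}|$ and $b=|\Delta_g|$. Removing $g$ maps $\Delta_g$ injectively onto a subfamily of $\Delta_{\neg g}$ that is closed under subsets. Hence $b\le a$, and the sum is at most $a^p+Wb^p$. Since $p\ge1$, the expression $(a+b)^p-a^p$ is nondecreasing in $a$. At $a=b$ it equals $Wb^p$. Therefore $a^p+Wb^p\le(a+b)^p$. ∎

**Theorem 4.4.** *A pattern setup satisfying (M), with closure width at most $W<\infty$, has*
$$|\mathcal D^*|\le\frac{N^{\log(W+1)}-1}{W}.$$

*Proof.* We work with real functions on $\mathcal D^\top$. Let $\iota_d$ be the indicator of ${\downarrow}d$. For $S\subseteq\mathcal G$, put $\chi_S=\prod_{g\in S}\iota_{\delta(g)}$. This is the indicator of the set of descriptions covering $S$, and $\chi_\emptyset=\iota_\top$.

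**(1) Expanding $\chi_S$.** Let $\varphi$ be a closure operator on $J={\downarrow}d\cap{\downarrow}\delta(g)$ whose set $F$ of fixpoints has size at most $W$. Proceeding downward in $F$, define numbers $\mu_f$ by
$$\sum_{f'\in F,\ f'\sqsupseteq f}\mu_{f'}=1\qquad(f\in F).$$
The fixpoints above $c\in J$ are exactly those above $\varphi(c)$. Hence $\sum_{f\in F}\mu_f\iota_f$ equals $1$ on $J$ and $0$ elsewhere, so it equals $\iota_d\,\iota_{\delta(g)}$. By induction on $|S|$, each $\chi_S$ with $S\neq\emptyset$ is a linear combination of at most $W^{|S|-1}$ functions $\iota_d$. Fix one such expansion for each $S$.

**(2) Choosing a basis.** Number the objects, and order the sets $S$ by the integer $\sum_{g_i\in S}2^i$. Let $\Delta$ consist of those $S$ for which $\chi_S$ is not a linear combination of earlier functions $\chi_T$. The functions indexed by $\Delta$ are independent and span all the $\chi_S$. Their values at $d$ depend only on $ext(d)$, so $|\Delta|\le N$. Also $\emptyset\in\Delta$.

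Suppose $S\notin\Delta$ and $g\notin S$. Multiplying an expression for $\chi_S$ by $\chi_{\{g\}}$ expresses $\chi_{S\cup\{g\}}$ through functions $\chi_{T\cup\{g\}}$ with $T$ earlier than $S$. Each such $T\cup\{g\}$ is earlier than $S\cup\{g\}$, so $S\cup\{g\}\notin\Delta$. Thus $\Delta$ is closed under subsets.

**(3) Locating the support-closed patterns.** Let $x\in\mathcal D^*$ and $A=ext(x)$. Express $\chi_A$ in the basis, substitute the fixed expansions and collect terms. This gives a finite sum $\chi_A=\sum_dc_d\iota_d$.

If $d$ is maximal among the elements with $c_d\ne0$, then $\chi_A(d)=c_d\neq0$, so $d$ covers $A$. Hence every $d$ with $c_d\ne0$ covers $A$. As $x$ is support-closed, no such $d$ is strictly above $x$. Evaluating at $x$ gives $c_x=1$. Therefore $\iota_x$ occurs in the expansion of $\chi_S$ for some nonempty $S\in\Delta$.

It follows that $|\mathcal D^*|\le\sum_{\emptyset\neq S\in\Delta}W^{|S|-1}$, and Lemma 4.3 concludes the proof. ∎

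*Note 6.* Step (1) is Möbius inversion, and the basis in step (2) is the known basis of standard monomials (Anstee, Rónyai, and Sali 2002). Goaoc et al. (2015) use a related dimension count to shorten inclusion–exclusion formulas for set systems with few Venn regions.

### 4.3. On Extremal Pattern Setups

The following construction uses the labeled blocks from which the lattices of Dowling (1973) are built.

**Definition 4.5.** Let $\mathcal Q$ be the set of pairs $(A,\alpha)$, where $\emptyset\ne A\subseteq[n]$ and $\alpha:A\to\mathbb Z_w$ is taken up to adding a constant. Put $(A,\alpha)\sqsubseteq(B,\beta)$ if $B\subseteq A$ and $\alpha|_B-\beta$ is constant. Let $\mathcal G=[n]$, and let $\delta(g)$ be the unique element with domain $\{g\}$. For $1\le k\le n$, the setup $\mathbb Q_k$ has as descriptions the elements with $|A|\le k$.

**Proposition 4.6.** *Every upset of $\mathcal Q$ containing all the $\delta(g)$ defines a pattern setup of closure width at most $w$, in which any two descriptions have at most $w$ multi-infima. The setup $\mathbb Q_k$ attains the bound $\Phi_w(n,k)$ of Theorem 4.1. The setup $\mathbb Q_n$ attains the bound of Theorem 4.4 with $W=w$.*

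*Proof.* Consider two descriptions with domains $A$ and $B$. Restriction to $A\cup B$ is a closure operator on their common lower bounds. Each fixpoint is determined by the relative shift of the two mappings, so there are at most $w$ fixpoints. They are exactly the multi-infima.

We have $ext(A,\alpha)=A$, so every description is support-closed. There are $w^{i-1}$ descriptions with a given domain of size $i$, hence $\Phi_w(n,k)$ descriptions in $\mathbb Q_k$. Its family $\mathcal E$ consists of all sets of size at most $k$. This family has dimension at least $k$, since it contains all subsets of a $k$-element set. Its dimension is at most $k$, since the labels on the all-"in" path of a realized tree are distinct and lie in one member.

Finally, for $k=n$ we have $N=2^n$ and $\Phi_w(n,n)=((w+1)^n-1)/w$. ∎

## 5. Enumerating Definable Sets

An *operation* is a multi-meet or an order test. We assume that each multi-meet is returned in a fixed order.

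### 5.1. Two Generic Algorithms

The first algorithm adds one object at a time, in the manner of Norris (1978). Its analysis rests on Section 4. Write $H_j=\{g_1,\dots,g_j\}$.

> **Algorithm 1.** Set $C_0=\{\top\}$. For $j=1,\dots,n$:
> 1. Form the candidate set $C_{j-1}\cup\bigcup_{z\in C_{j-1}}(z\sqcap g_j)$.
> 2. Let $C_j$ consist of the candidates that have no strictly larger candidate with the same trace on $H_j$.
>
> Output the distinct nonempty extents of the elements of $C_n$.

The second algorithm stores no list of earlier results.

> **Algorithm 2.** Order the derivations from $\top$ by length, then lexicographically. For $r=1,2,\dots$:
> 1. Traverse the derivations of length $r$ depth-first. For each, output the extent of its last element unless an earlier derivation has the same extent. Check this by a second traversal.
> 2. Stop if the total number $t$ of outputs satisfies $t+1<2^r$.

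**Theorem 5.1.** *On a pattern setup satisfying (M) and having finite width $w$, both algorithms output every nonempty definable set exactly once.*

1. *Algorithm 1 uses at most $n(|\mathcal D^*|+1)$ multi-meets, and a number of further operations polynomial in $n$, $w$ and $|\mathcal D^*|$. The total is $(2nw)^{O(\log N)}$. It is polynomial in $n$ and $N$ for every fixed bound on the closure width.*
2. *Algorithm 2 stores $O(w\log N)$ descriptions. For each $t$, it has produced more than $t$ sets, or stopped, after $(2nw)^{O(\log(t+2))}$ operations.*

*Proof.* **(1)** We show by induction that $C_j$ is the set of $(\top,H_j)$-closed elements. By Lemma 3.6, all these elements are candidates, and they are clearly kept. By Lemma 3.4, every other candidate lies strictly below one of them with the same trace, and is removed. Hence $C_j\subseteq C_n=\mathcal D^*\cup\{\top\}$, and Lemma 3.4 shows that all extents are found.

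Each stage has at most $(w+1)(|\mathcal D^*|+1)$ candidates. It computes their traces and compares them pairwise. The stated totals follow from Theorems 4.1 and 4.4.

**(2)** After round $r$, the outputs are exactly the nonempty extents of the elements of depth at most $r$. If $t+1<2^r$, Proposition 3.8 shows that all patterns of $\mathcal D^*$ have depth less than $r$, so the list is complete. The test succeeds at the latest when $2^r>N$.

Round $r$ starts only after at least $2^{r-1}-1$ outputs. There are at most $r(nw)^r$ derivations of lengths $1$ to $r$, so the first $r$ rounds use $(2nw)^{O(r)}$ operations. Each of the two traversals stores at most $r$ multi-meets. ∎

### 5.2. On the Optimality of Generic Algorithms

Call an algorithm *generic* if it is deterministic and, starting from the $\delta(g)$, learns about the setup in only two ways. It may compare two descriptions it has obtained, and it may ask for their multi-infima. Neither of the two has to be the description of an object.

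**Theorem 5.2.** *Let $2\le k\le n$ and $w\ge1$. Suppose a generic algorithm lists the definable sets of every setup with $n$ objects, closure width at most $w$ and dimension at most $k$. Then on some such setup it makes at least*
$$\frac{\Phi_w(n,k)-n}{kw}$$
*requests for multi-infima.*

*Proof.* Fix $j$ with $2\le j\le k$, and run the algorithm on $\mathbb Q_{j-1}$. Let $e$ be any of the $\binom njw^{j-1}$ elements of $\mathcal Q$ whose domain has size $j$. Adding $e$ to $\mathbb Q_{j-1}$ gives a setup with one more definable set. By Proposition 4.6, both setups satisfy the hypotheses, so the algorithm must distinguish them.

The two runs agree until the algorithm asks about a pair having $e$ as a multi-infimum in $\mathcal Q$. One request does this for at most $w$ elements $e$. Hence the run on $\mathbb Q_{j-1}$ makes at least $\binom njw^{j-2}$ requests. Choosing the best $j$ gives the bound. ∎

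*Note 7.* Algorithm 1 uses at most $n(\Phi_w(n,k)+1)$ multi-meets. Its worst-case number of multi-meets is thus optimal up to a factor polynomial in $n$ and $w$. Now fix $W$ and take $k=n$, so that $N\le2^n$. It follows that no generic algorithm for closure width $W$ works with $n^{O(1)}N^q$ requests when $q<\log(W+1)$. Algorithm 1 achieves $q=\log(W+1)$.

## 6. Application to Description Languages

### 6.1. Languages of Bounded Closure Width

Let $(E,\wedge)$ be a meet-semilattice. We consider three languages.

- **Sequences of itemsets.** A description is a nonempty sequence of nonempty itemsets. We have $c\sqsubseteq d$ if the itemsets of $c$ are included, in order, in itemsets at distinct positions of $d$. The sequences in the data have length at most $b$, and the number of items is arbitrary.
- **Bags.** Each object $g$ is a set $B_g$ of at most $b$ elements of $E$. The descriptions are the elements of $E$, together with new maximal elements $\delta(g)$. An element of $E$ is below $\delta(g)$ if it is below some member of $B_g$.
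- **Patterns up to symmetry.** A group $\Gamma$ of order $b$ acts on $E$ by automorphisms. The descriptions are the orbits, with $[c]\sqsubseteq[d]$ if $c\sqsubseteq\gamma d$ for some $\gamma\in\Gamma$.

**Proposition 6.1.** *For these sequences of itemsets, $|\mathcal D^*|\le N^{2b^2}$. For bags and for patterns up to symmetry, $|\mathcal D^*|\le N^{2b}$. Suppose $b$ is fixed and, in the last two cases, $E$ is a lattice of itemsets, with $\Gamma$ given by permutations of the items. Then Algorithm 1 runs in output-polynomial time.*

*Proof.* We define a closure operator on $J={\downarrow}d\cap{\downarrow}\delta(g)$. If $J$ has a maximum, the constant mapping will do. In particular, we may assume $d\neq\top$ and $d\neq\delta(g)$.

In each language we choose a set $Y$ of at most $2b$ semilattice elements:

- for sequences, the itemsets occurring in $d$ or $\delta(g)$;
- for bags, $B_g\cup\{d\}$ if $d\in E$, and $B_g\cup B_h$ if $d=\delta(h)$;
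- for symmetry, the union of the two orbits $d$ and $\delta(g)$.

For an element $c$ lying below some member of $Y$, let $\bar c$ be the meet of all members of $Y$ above $c$. This mapping is a closure operator with fewer than $4^b$ values, and $\bar c$ lies below the same members of $Y$ as $c$. In the third case it commutes with $\Gamma$.

Apply it to each itemset of a sequence, to an element of $E$, or to a representative of an orbit. In each case we obtain a closure operator on $J$. It has fewer than $4^{b^2}$ fixpoints for sequences, which have at most $b$ positions, and fewer than $4^b$ otherwise. In particular $J$ is a finite union of principal ideals, so (M) holds. Theorem 4.4 gives the bounds.

A multi-meet is computed by trying all alignments of the two sequences, all pairs of bag members, or all group elements, and keeping the maximal results. For fixed $b$ this takes polynomial time, so Theorem 5.1 applies. ∎

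### 6.2. On Motifs with Wildcards

A **motif** is a finite partial mapping from $\mathbb Z$ to an alphabet, taken up to translation. Undefined positions are wildcards. We have $c\sqsubseteq d$ if a translate of $c$ is a restriction of $d$. Objects are described by strings, and $s$ denotes their total length.

For the lower bound we use two known facts about finding a clique of size $q$ in a graph with $v$ vertices. The problem is W[1]-complete with parameter $q$ (Downey and Fellows 1995). Under the Exponential Time Hypothesis (ETH), it cannot be solved in time $f(q)\,v^{o(q)}$ for any computable $f$ (Chen et al. 2006).

**Theorem 6.2.** *The sets definable by wildcard motifs can be listed in time $s^{O(\log N)}$ and space polynomial in $s$. Even for binary strings, they cannot be listed:*

- *in output-polynomial time, unless FPT = W[1];*
- *in time $f(N)\,s^{o(\log N)}$ with $f$ computable, unless ETH fails.*

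*Proof.* **Upper bound.** A common generalization of $d$ and $\delta(g)$ is a restriction of the part on which they agree under some relative shift. Fewer than $2s$ shifts make them overlap. Hence $w\le2s$, the operations take polynomial time, and Algorithm 2 gives the bound.

**Construction.** Take a simple graph with at least one edge, and an integer $q\ge2$. An *item* is a tuple $(i,j,u,u')$, where $1\le i<j\le q$ and $(u,u')$ is an ordered pair of adjacent vertices. We say that it assigns $u$ to $i$ and $u'$ to $j$. Let $M$ be the set of items, numbered from $1$ to $m$. For $F\subseteq M$, define the *block*
$$\beta(F)=000\ 1b_1\ 1b_2\cdots1b_m\ 1,$$
where $b_r=1$ if item $r$ belongs to $F$ and $b_r=0$ otherwise.

Let $F_{i,u}$ be the set of items that assign to $i$ no vertex other than $u$. Let $F'_{i,j}$ be the set of items whose pair of indices is not $(i,j)$. We build $q+2$ strings:

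- $\delta(g_0)=\beta(M)$;
- for $1\le i\le q$, $\delta(g_i)$ is the concatenation of the blocks $\beta(F_{i,u})$ over all vertices $u$;
- $\delta(g_-)$ is the concatenation of all blocks $\beta(F'_{i,j})$ and of the three words obtained from $\beta(M)$ by changing one $0$ to $1$.

In these strings, the factor $000$ occurs exactly at the beginnings of blocks. We claim that $A=\{g_0,\dots,g_q\}$ is definable if and only if the graph has a clique of size $q$.

$(\Leftarrow)$ Let $u_1,\dots,u_q$ form a clique, and put $X=\{(i,j,u_i,u_j)\mid i<j\}$. Restrict $\beta(M)$ to its three zeros and the positions of the letters $b_r$ with $r\in X$. This motif occurs in one of our strings exactly when that string has a block $\beta(F)$ with $X\subseteq F$. We have $X\subseteq F_{i,u_i}$ for all $i$, and $X\not\subseteq F'_{i,j}$ for all $i<j$. Its extent is therefore $A$.

$(\Rightarrow)$ Let $ext(d)=A$. Since $d$ covers $g_0$, we may regard it as a restriction of $\beta(M)$. It includes all three zeros, as otherwise it would occur in one of the three modified words of $\delta(g_-)$. Let $X$ be the set of items $r$ for which $d$ includes the position of $b_r$. Again, $d$ occurs in one of our strings exactly when that string has a block $\beta(F)$ with $X\subseteq F$.

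Since $d$ covers $g_i$, there is a vertex $u_i$ with $X\subseteq F_{i,u_i}$. Since $d$ does not cover $g_-$, the set $X$ contains an item with indices $(i,j)$ for each $i<j$. This item must be $(i,j,u_i,u_j)$. Hence the vertices $u_i$ are pairwise adjacent.

The strings have polynomial length and $N\le2^{q+2}$. An output-polynomial algorithm would thus decide the clique problem in time $2^{O(q)}v^{O(1)}$. An algorithm with time $f(N)\,s^{o(\log N)}$ would decide it in time $f'(q)\,v^{o(q)}$ for some computable $f'$. ∎

## 7. Conclusion and Discussion

We have shown that the redundancy of support-closed patterns is controlled by pairs of descriptions. Under (M), every support-closed pattern of positive support has a derivation whose length is logarithmic in the number of definable sets. Whenever multi-meets and order tests take time polynomial in the size of the data, the definable sets can therefore be listed in output-quasi-polynomial time and polynomial space. Wildcard motifs show that, under ETH, the order of the exponent cannot be improved in this generality. For bounded closure width, the output-polynomial guarantee of pattern structures is recovered, and the optimal exponent for the number of multi-meets is $\log(W+1)$.

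Some assumption on the operations is necessary. For two graphs, deciding whether $\{g_1\}$ is definable already amounts to subgraph isomorphism. For subgraphs, and for subsequences of unrestricted length, Theorem 3.7 still holds, but the width can be exponential and our time bounds are then not quasi-polynomial.

One question remains open. For bounded width $w$ and unbounded closure width, Theorem 4.1 gives only a quasi-polynomial bound in $n$ and $N$. We do not know whether $W$ can be replaced by $w$ in Theorem 4.4.

## References

Albano, A., and B. Chornomaz. 2017. "Why concept lattices are large: extremal theory for generators, concepts, and VC-dimension." *Int. J. General Systems* 46 (5): 440–457.

Anstee, R. P., L. Rónyai, and A. Sali. 2002. "Shattering news." *Graphs and Combinatorics* 18: 59–73.

Arimura, H., and T. Uno. 2007. "An efficient polynomial space and polynomial delay algorithm for enumeration of maximal motifs in a sequence." *J. Combinatorial Optimization* 13: 243–262.

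Belfodil, A., S. O. Kuznetsov, and M. Kaytoue. 2019. "On Pattern Setups and Pattern Multistructures." arXiv:1906.02963.

Bhaskar, S. 2017. "Thicket Density." arXiv:1702.03956.

Boley, M., T. Horváth, A. Poigné, and S. Wrobel. 2010. "Listing closed sets of strongly accessible set systems with applications to data mining." *Theor. Comput. Sci.* 411 (3): 691–700.

Buzzega, G., A. Conte, Y. Kobayashi, K. Kurita, and G. Punzi. 2025. "The Complexity of Maximal Common Subsequence Enumeration." *Proc. ACM Manag. Data* 3 (2), Article 115.

Chen, J., X. Huang, I. A. Kanj, and G. Xia. 2006. "Strong computational lower bounds via parameterized complexity." *J. Comput. Syst. Sci.* 72 (8): 1346–1367.

Dowling, T. A. 1973. "A class of geometric lattices based on finite groups." *J. Combin. Theory Ser. B* 14: 61–86.

Downey, R. G., and M. R. Fellows. 1995. "Fixed-parameter tractability and completeness II: On completeness for W[1]." *Theor. Comput. Sci.* 141: 109–131.

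Ganter, B. 1984. "Two basic algorithms in concept analysis." Technical report, Technische Hochschule Darmstadt.

Ganter, B., and S. O. Kuznetsov. 2001. "Pattern Structures and Their Projections." In *ICCS*, LNCS 2120, 129–142.

Ganter, B., and R. Wille. 1999. *Formal Concept Analysis*. Springer.

Goaoc, X., J. Matoušek, P. Paták, Z. Safernová, and M. Tancer. 2015. "Simplifying inclusion–exclusion formulas." *Combin. Probab. Comput.* 24 (2): 438–456.

Kuznetsov, S. O. 1993. "A Fast Algorithm for Computing All Intersections of Objects in a Finite Semi-lattice." *Nauchno-Tekhnicheskaya Informatsiya* ser. 2 (1): 17–20.

Littlestone, N. 1988. "Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm." *Machine Learning* 2: 285–318.

Lumpe, L., and S. E. Schmidt. 2015. "Pattern Structures and Their Morphisms." In *CLA*, 171–179.

Norris, E. M. 1978. "An algorithm for computing the maximal rectangles in a binary relation." *Rev. Roumaine Math. Pures Appl.* 23 (2): 243–250.

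Sauer, N. 1972. "On the density of families of sets." *J. Combin. Theory Ser. A* 13: 145–147.

Shelah, S. 1972. "A combinatorial problem; stability and order for models and theories in infinitary languages." *Pacific J. Math.* 41: 247–261.

Soldano, H. 2021. "Finite Confluences and Closed Pattern Mining." arXiv:2102.11924.

Yan, X., J. Han, and R. Afshar. 2003. "CloSpan: Mining Closed Sequential Patterns in Large Datasets." In *SDM*, 166–177.
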